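# Optimal Restricted Convergence Domains for Newton's Method and the Daugavet Property

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros, Magreñán, Orcos and Sarría prove the convergence of Newton's method with a Lipschitz condition imposed only on the ball $D_0=S(z_1,1/L_0-\eta)$. We determine when a better domain can be built from the same data $z_0,z_1,L_0$. We consider $C^1$ operators on real Banach spaces that satisfy their criterion or a Kantorovich criterion at $z_1$. Let $1/2\le L_0\eta<1$, and let the space have the Daugavet property, as $C[0,1]$ and $L^1[0,1]$ do. Then no domain guaranteed to contain the iterates, whatever its shape, gives any operator a smaller Lipschitz constant than $D_0$ does. The validity of this statement for all directions of the first step characterizes the Daugavet property. For $L_0\eta<1/2$ the ball can always be reduced. In Hilbert space, when $L_0\eta=1/2$ and the restricted Lipschitz constant is at most $L_0$, the smallest admissible ball has radius $(5-\sqrt7)\eta/4$.

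**Keywords:** Newton's method; semi-local convergence; restricted convergence domain; Kantorovich hypothesis; Daugavet property

## 1. Introduction

Let $E_1,E_2$ be real Banach spaces, let $D\subseteq E_1$ be open and convex, and let $G:D\to E_2$ be continuously Fréchet differentiable. Solutions of

$$G(x)=0 \tag{1}$$

are commonly approximated by Newton's method

$$z_{n+1}=z_n-G'(z_n)^{-1}G(z_n). \tag{2}$$

Put $\eta=\|z_1-z_0\|>0$, and write $S(z,r)$ and $\bar S(z,r)$ for open and closed balls. Kantorovich's theorem [1] requires $2T\eta\le1$, where $T$ is a Lipschitz constant of $G'(z_0)^{-1}G'$ on $D$. In [2–4] this condition was weakened by means of a center-Lipschitz constant $L_0$ and two constants $H\le K$ attached to the first step. Argyros, Magreñán, Orcos and Sarría [5] then replaced $T$ by the Lipschitz constant $L$ on the restricted domain

$$D_0=S(z_1,R),\qquad R=\frac1{L_0}-\eta>0. \tag{3}$$

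Related restrictions appear in [6]. The criterion used in the proof of [5, Lemma 1] is

$$\frac{K\eta^2}{2}\le(1-\delta)(1-H\eta)R,\qquad \delta=\frac{2L}{L+\sqrt{L^2+8L_0L}}. \tag{4}$$

We also admit Kantorovich's criterion at $z_1$, in the form

$$L\le L_0\quad\text{and}\quad \frac{K\eta^2}{2}+H\eta R+\frac{LR^2}{2}\le R. \tag{5}$$

This adds no operators when $L_0\eta\le 1/2$.

The technique rests on the fact that a smaller domain may have a smaller Lipschitz constant, and we ask how far it can be pushed. There is room on the real line. For $G(x)=x^3-0.41$ and $z_0=1$, the constant in [5] is $L=1.985\ldots$, and we shall lower it to $1.676\ldots$. In $C[0,1]$, where the integral equation of [5] is posed, the answer is quite different.

A unit vector $u$ is a *Daugavet point* [7, Lemma 2.2] if, for every unit functional $f$ and every $\varepsilon>0$, there is a unit vector $v$ with

$$f(v)>1-\varepsilon\quad\text{and}\quad\|u+v\|>2-\varepsilon. \tag{6}$$

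A space has the *Daugavet property* if all its unit vectors are Daugavet points. The spaces $C[0,1]$ and $L^1[0,1]$ have this property, and no nonzero reflexive space does [8].

Call a set, chosen from $z_0,z_1,L_0$, *admissible* if the convergence theorem under (4) or (5) holds with this set in place of $D_0$ and the iterates $z_1,z_2,\dots$ stay in it. We prove the following.

- The closed ball $\bar D_0$ has no proper closed convex admissible subset if and only if $L_0\eta\ge1/2$ and $(z_1-z_0)/\eta$ is a Daugavet point. In that case, removing any cap allows Newton's method to cycle.
- If $L_0\eta\ge1/2$ and $E_1$ has the Daugavet property, then no admissible set, convex or not, lowers the Lipschitz constant of the derivative of any $C^1$ operator. In every other space this fails for some direction of the first step.
- For $L_0\eta=1/2$ we find the smallest admissible ball in Hilbert space when $L\le L_0$. For the same value of $L_0\eta$ we determine, within a factor of 8, how much a convex domain can save in a finite-dimensional maximum norm.

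Balls centered at $z_1$ go back to Ostrowski [9] and Yamamoto [10], and the Kantorovich error bounds are known to be attained by scalar quadratics [11]. Such examples test one point of the boundary of the ball, and leave open whether the rest of it is needed. Our Lemma 4 is related to the equivalence of the Daugavet and polynomial Daugavet properties, due to Dantas, Martín and Perreau [12]. Its proof uses small steps along which a norm grows while a smooth function is controlled, an idea of Leach and Whitfield [13], together with an ordering of Ekeland's type [14].

Section 2 constructs smaller domains and Section 3 proves the lower bounds. Examples and an application follow in Sections 4 and 5.

## 2. Semi-Local Convergence Analysis

We fix $z_0,z_1,L_0$ with $0<L_0\eta<1$ and assume that $\bar S(z_0,1/L_0)\subset D$. Replacing $G$ by $x\mapsto L_0G'(z_0)^{-1}G(z_0+x/L_0)$, we may suppose that

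$$E_1=E_2=E,\quad z_0=0,\quad L_0=1,\quad z_1=a=\eta u,\quad \|u\|=1,\quad R=1-\eta .$$

We begin with the majorizing sequence.

**Lemma 1.** *Let $0<H\le K\le1$ and $L>0$ satisfy (4) or (5). Put $\omega(t)=\min\{H\eta+Lt,\ \eta+t\}$ and*

$$t_1=0,\qquad t_2=\frac{K\eta^2}{2(1-H\eta)},\qquad t_{n+1}=t_n+\frac{L(t_n-t_{n-1})^2}{2(1-\omega(t_n))}\quad(n\ge2).$$

*Then $\{t_n\}$ is increasing, $t_n<R$, and*

$$LK\eta^2\le4R,\qquad \frac{K\eta^2}{2}+\int_0^R\omega(t)\,dt\le R. \tag{7}$$

*Under (4) we also have*

$$\frac L2(t_n-t_{n-1})^2\le(1-\delta)(R-t_n)^2\qquad(n\ge2). \tag{8}$$

**Proof.** Under (5) we have $\omega(t)=H\eta+Lt$. The $t_n$ are then the Newton iterates of the convex quadratic $K\eta^2/2-(1-H\eta)t+Lt^2/2$, which is positive at $0$ and nonpositive at $R$. They increase strictly to its smallest root. Both parts of (7) are immediate.

Assume (4), and note that $L=2\delta^2/(1-\delta)$. We show by induction that $0<t_n-t_{n-1}\le(1-\delta)(R-t_{n-1})$. For $n=2$ this is (4). If it holds for $n$, then

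$$R-t_n\ge\frac{\delta}{1-\delta}(t_n-t_{n-1})>0,$$

which gives (8). Since $1-\omega(t_n)\ge R-t_n$, the claim follows for $n+1$.

Next, $LK\eta^2\le2L(1-\delta)R=4\delta^2R$. It remains to prove the second part of (7).

If $L\le1$, then $\delta\le1/2$, so $LR/2\le\delta R\le\delta(1-H\eta)$ and (4) implies (5). If $L>1$, then $\delta>1/2$. With $\theta=(1-\delta)R$ we have

$$\frac{K\eta^2}2\le\theta(1-H\eta),\qquad \int_0^\theta\omega\le H\eta\theta+\frac{L\theta^2}2,\qquad\int_\theta^R\omega\le R-\theta-\frac{\delta^2R^2}2 .$$

The three bounds add up to $R+\delta^2R^2(\frac12-\delta)\le R$. $\square$

Write $G(x)=x-a-N(x)$. For a set $\Omega\subseteq D$, the conditions of [5] with $\Omega$ in place of $D_0$ are:

- $(A_1)$ $N$ is $C^1$ on $D$, $N(0)=0$ and $N'(0)=0$.
- $(A_2)$ $\|N'(x)\|\le\|x\|$ for $x\in D$.
- $(A_3)$ $\|N'(x)-N'(y)\|\le L\|x-y\|$ for $x,y\in\Omega$.
- $(A_4)$ $\|N'(a)\|\le H\eta$.
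- $(A_5)$ $\|N'(\theta a)\|\le K\theta\eta$ for $\theta\in[0,1]$.

Let $\mathcal G(\Omega)$ be the class of operators that satisfy these conditions with some constants as in Lemma 1. If $\eta\le1/2$ and $L\le1$, the constants may be raised to $H=K=L=1$, and these satisfy (4). So for $\eta\le1/2$ the class is defined by (4) alone.

**Definition 1.** The set $\Omega$ is *admissible* if, for every $G\in\mathcal G(\Omega)$, the sequence (2) is well defined, satisfies $z_n\in\Omega$ for $n\ge1$, and converges to a zero of $G$. The ball $D_0$ is *optimal* if

$$\operatorname{Lip}(F',\Omega)\ge\operatorname{Lip}(F',D_0)$$

for every admissible $\Omega$ and every $C^1$ operator $F:D\to E$. Here $\operatorname{Lip}(F',\Omega)\in[0,\infty]$ is the least Lipschitz constant of $F'$ on $\Omega$.

By continuity, this constant does not change when $\Omega$ is replaced by its closure in $D$. For $\lambda\in[0,1]$ put $G_\lambda(x)=x-a-\lambda N(x)$. If $G\in\mathcal G(\Omega)$, then $G_\lambda\in\mathcal G(\Omega)$ with the same constants.

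**Lemma 2.** *Let $\Omega\subseteq\bar D_0$ be closed and convex, with $a$ in its interior, and let $G\in\mathcal G(\Omega)$.*

*(a) Suppose that $z_1,\dots,z_n\in\Omega$. Then $z_{n+1}$ is defined, $\|z_{n+1}-z_n\|\le t_{n+1}-t_n$, and $\sigma:=\|z_n-a\|\le t_n<R$. For $n\ge2$,*

$$\sigma\le\|N(z_n)\|+\frac L2\|z_n-z_{n-1}\|^2\le\|N(z_n)\|+R-\sigma, \tag{9}$$

*and, under (4),*

$$\sigma<\tfrac12\|z_n\|^2+(R-\sigma)^2. \tag{10}$$

*(b) Either the iterates $z_1,z_2,\dots$ of $G$ stay in $\Omega$ and converge to a zero, or there are $\lambda\in(0,1)$ and $n\ge2$ such that the iterates of $G_\lambda$ satisfy $z_1,\dots,z_n\in\Omega$ and $z_n\in\partial\Omega$.*

**Proof.** (a) By $(A_2)$–$(A_4)$, $\|N'(x)\|\le\omega(\|x-a\|)$ on $\Omega$. Hence $\|z_k-a\|\le t_k$ implies $\|G'(z_k)^{-1}\|\le1/(1-\omega(t_k))$. Condition $(A_5)$ gives $\|G(z_1)\|\le K\eta^2/2$. Condition $(A_3)$ and convexity give $\|G(z_k)\|\le\frac L2\|z_k-z_{k-1}\|^2$ for $2\le k\le n$. The majorization follows by induction.

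Now $z_n-a=N(z_n)+G(z_n)$ and $\frac L2(t_n-t_{n-1})^2\le t_{n+1}-t_n<R-\sigma$, which proves (9). Estimate (10) follows from (8) and the bound $\|N(x)\|\le\|x\|^2/2$ given by $(A_2)$.

(b) Suppose that the second alternative fails. Assume inductively that the iterates $z_1(\lambda),\dots,z_n(\lambda)$ of $G_\lambda$ lie in $\Omega$ and are continuous on $[0,1]$. By (a), $z_{n+1}(\lambda)$ is defined and continuous. It equals $a$ at $\lambda=0$ and avoids $\partial\Omega$ for $\lambda<1$, so it lies in $\Omega$ for all $\lambda\in[0,1]$. Thus all iterates of $G$ after $z_0$ lie in $\Omega$. By (a) they form a Cauchy sequence, and $G(z_n)\to0$. $\square$

In particular, $\bar D_0$ and $D_0$ are admissible. The next theorem gives two situations in which they can be reduced.

**Theorem 1.** *(a) If $\eta<1/2$, then $\Omega=\bar S\big(a,R-\sqrt{(1-2\eta)/3}\big)$ is admissible.*

*(b) If $u$ is not a Daugavet point, there are a unit functional $f$ and $\gamma\in(0,R)$ such that $\Omega=\{x\in\bar D_0: f(x-a)\le R-\gamma\}$ is admissible.*

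*In both cases some $G\in\mathcal G(\Omega)$ has $\operatorname{Lip}(G',\Omega)=0$ and $\operatorname{Lip}(G',D_0)=\infty$.*

**Proof.** By Lemma 2(b), it suffices to exclude an operator in $\mathcal G(\Omega)$ with $z_1,\dots,z_n\in\Omega$ and $x=z_n\in\partial\Omega$. Write $x=a+\sigma v$ with $\|v\|=1$.

(a) Put $d=R-\sigma=\sqrt{(1-2\eta)/3}$. By (10), $R-d<\frac12(1-d)^2+d^2$. This says that $1-2\eta<3d^2$, which is false.

(b) Choose a unit functional $f$ and $\varepsilon\in(0,1]$ for which no unit vector satisfies (6), and put $\gamma=R^5\varepsilon^2/600$. Since $\sigma<R$, the point $x$ lies on the hyperplane $f(x-a)=R-\gamma$. Hence $\sigma\ge R-\gamma$ and $f(v)>1-\varepsilon$, so that $\|u+v\|\le2-\varepsilon$. By (9),

$$\|N(x)\|\ge R-2\gamma=R-\frac{R^5\varepsilon^2}{300}. \tag{11}$$

If $K\eta^2\le R^2/2$, then

$$\|N(x)\|\le\frac{K\eta^2}{2}+\int_0^R(\eta+t)\,dt\le R-\frac{R^2}4,$$

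contrary to (11).

Otherwise $K\eta>R^2/2$, $\eta>R/2$ and, by (7), $L<8/R$. Put $t=R^3\varepsilon/68$. Then $t<\min\{\eta,\sigma\}$ and $\bar S(a,t)\subset\Omega$. We integrate $N'$ along the polygon with vertices $0$, $a-tu$, $a+tv$, $x$, which cuts the corner at $a$:

$$\|N(x)\|\le\frac K2(\eta-t)^2+(H\eta+Lt)(2-\varepsilon)t+\int_t^R\omega .$$

Using (7), $\omega\ge H\eta$ and $H\le K$, we obtain

$$\|N(x)\|\le R-\varepsilon K\eta t+\Big(\frac K2+2L\Big)t^2\le R-\frac{\varepsilon R^2t}{2}+\frac{17t^2}{R}=R-\frac{R^5\varepsilon^2}{272}.$$

This again contradicts (11).

For the last assertion, note that in both cases $f(x-a)\le R-\gamma$ on $\Omega$, for some unit functional $f$ and some $\gamma\in(0,R)$. Choose a nondegenerate compact interval $J\subset(R-\gamma,R)$ with $-f(a)\notin J$. Let $\psi\in C^1(\mathbb R)$ be supported in $J$, with $\psi'$ not Lipschitz, and put $N(x)=c\,\psi(f(x-a))\,u$ with $c>0$.

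The derivative $N'$ is bounded, and it vanishes on $\Omega$ and near $0$. Hence $\|N'(x)\|\le Cc\|x\|$ for a constant $C$ independent of $c$. For small $c$, all the conditions and (4) hold with $H=K=L=Cc$. Finally, $N'$ is not Lipschitz on a segment of $D_0$ whose image under $f(\cdot-a)$ contains $J$. $\square$

When $\eta=1/2$, the set $D_0$ is Ostrowski's ball $S(z_1,\eta)$. In Hilbert space it can be reduced considerably. For $0<m<1/2$, let $B_m$ be the closed ball that has the segment $[a-mu,\,u]$ as a diameter.

**Theorem 2.** *Let $E$ be a Hilbert space, $\eta=1/2$ and $\mu=(3-\sqrt7)/4$.*

*(a) The ball $B_{1/6}$, of radius $2\eta/3$, is admissible.*

*(b) For the subclass of operators with $L\le1$, the ball $B_\mu$ is admissible, and the closure of every set admissible for this subclass contains $a-\mu u$ and $u$. Thus the admissible closed ball of least radius for this subclass is*

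$$B_\mu=\bar S\Big(z_1+\frac{\sqrt7-1}{4}(z_1-z_0),\ \frac{5-\sqrt7}{4}\,\eta\Big).$$

**Proof.** The ball $B_m$ lies in $\bar D_0$ and has $a$ in its interior. Let $x\in\partial B_m$ and $\sigma=\|x-a\|$. Then $\sigma\in[m,\frac12]$ and $\langle x-a,u\rangle=(2\sigma^2-m)/(1-2m)$. Therefore

$$2\sigma-\|x\|^2=W_m(\sigma):=2\sigma-\frac14-\sigma^2-\frac{2\sigma^2-m}{1-2m}.$$

The function $W_m$ is concave, $W_m(\frac12)=0$, and $W_m(m)=2m-(\frac12-m)^2$.

(a) The concave function $W_{1/6}(\sigma)-2(\frac12-\sigma)^2$ vanishes at $\frac16$ and $\frac12$, so it is nonnegative between them. Hence (10) fails at every point of $\partial B_{1/6}$, and Lemma 2(b) applies.

(b) We may take $H=K=L=1$, so that $t_n=\frac12-2^{-n}$. Suppose that the second alternative of Lemma 2(b) occurs, and put $s_k=\|z_{k+1}-z_k\|$ for the iterates of $G_\lambda$. For $1\le k<n$ we have

$$s_k\le\tfrac12-t_{k+1},\qquad s_{k+1}\le\frac{s_k^2}{2(\frac12-t_{k+1})}\le\frac{s_k}2 .$$

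Consequently $\sigma=\|z_n-a\|\ge s_1-s_2-\dots-s_{n-1}\ge s_{n-1}$, and also $s_{n-1}\le\frac12-\sigma$. The operator $G_\lambda$ satisfies $(A_2)$ and $(A_3)$ with an extra factor $\lambda<1$. As in (9), this gives $2\sigma\le\lambda(\|z_n\|^2+s_{n-1}^2)$. Hence

$$W_\mu(\sigma)<\min\{\sigma,\tfrac12-\sigma\}^2. \tag{12}$$

On the other hand, $2\mu^2-3\mu+\frac14=0$ gives $W_\mu(\mu)=\mu^2$ and $W_\mu(\frac14)=\frac3{16}-\frac\mu2>\frac1{16}$. By concavity, $W_\mu(\sigma)\ge\sigma^2$ on $[\mu,\frac14]$ and $W_\mu(\sigma)\ge(\frac12-\sigma)^2$ on $[\frac14,\frac12]$. This contradicts (12).

For sharpness take $N(x)=\psi(\langle x,u\rangle)u$ with $\psi(0)=\psi'(0)=0$. If $\psi''=1$, then $z_n=(1-2^{-n})u\to u$. If $\psi''=-1$ below $\frac12-\mu$ and $\psi''=1$ above it, then

$$z_2=a-\frac{\frac18-\mu^2}{\frac32-2\mu}\,u=a-\mu u.$$

Both operators satisfy all the conditions on the whole space with $H=K=L=1$. $\square$

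## 3. Optimality of the Restricted Domain

Put $M=\min\{1,2R\}$. The constants $H=K=L=M$ satisfy (5). The smallest root of $\rho=\frac M2(\eta+\rho)^2$ is

$$\rho=R-\sqrt{1-2\eta}\quad\text{if }\eta\le\tfrac12,\qquad\qquad\rho=R\quad\text{if }\eta\ge\tfrac12 .$$

Define

$$\Lambda=\Big\{x:\ \|x-a\|<\min\{\rho,\tfrac M2\|x\|^2\}\Big\}.$$

For $x\in\Lambda$ choose a unit functional $g$ with $g(x)=\|x\|$, and put

$$Q_x(y)=y-a-\frac{g(y)^2}{\|x\|^2}(x-a).$$

**Lemma 3.** *For every $x\in\Lambda$ and every $\Omega\subseteq D$, the operator $Q_x$ belongs to $\mathcal G(\Omega)$ with $H=K=L=M$, and its Newton sequence converges to $x$. Hence the closure of every admissible set contains $\Lambda$.*

**Proof.** The derivative $Q_x'$ is Lipschitz on $E$ with constant $2\|x-a\|/\|x\|^2<M$, which gives the first claim. Since $\bar D_0$ is admissible, the iterates converge to a zero $z^*$ with $\|z^*\|\le1$. Also $Q_x(x)=0$ and $\|x\|<1$. By $(A_2)$,

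$$\|x-z^*\|=\|N(x)-N(z^*)\|\le\tfrac12(\|x\|+\|z^*\|)\|x-z^*\|,$$

so $z^*=x$. $\square$

The set $\Lambda$ is never dense in $S(a,\rho)$, because it omits a neighborhood of $a-\rho u$. Nevertheless, in a space with the Daugavet property, a smooth function has the same supremum on both sets. This is a consequence of the next lemma.

**Lemma 4.** *Let $E$ have the Daugavet property, let $\sigma>0$, and let $\Theta$ be a real $C^1$ function on a neighborhood of $\bar S(a,\sigma)$. For every $x_0\in\bar S(a,\sigma)$ and $\varepsilon>0$ there is $x\in\bar S(a,\sigma)$ with*

$$\|x\|\ge\eta+\sigma-\varepsilon\quad\text{and}\quad\Theta(x)\ge\Theta(x_0)-\varepsilon .$$

**Proof.** Put $y=x_0-a$ and $Z=\{(t,w)\in[0,1]\times E:\|w\|\le\sigma t\}$. For $(t,w)\in Z$, the point $X(t,w)=a+(1-t)y+w$ lies in $\bar S(a,\sigma)$. Write $(t,w)\preceq(t',w')$ if

$$\begin{aligned}
\|w'-w\|&\le\sigma(t'-t),\\
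\|a+w'\|-\|a+w\|&\ge(\sigma-\varepsilon)(t'-t),\\
\Theta(X(t',w'))-\Theta(X(t,w))&\ge-\varepsilon(t'-t).
\end{aligned}$$

This is a partial order. By the first inequality every chain is a Cauchy net, and by continuity its limit is an upper bound. Zorn's lemma gives a maximal element $(t,w)\succeq(0,0)$.

Suppose that $t<1$, and put $X=X(t,w)$ and $f=\Theta'(X)$. By Fréchet differentiability there is $s\in(0,1-t]$ such that

$$|\Theta(X+k)-\Theta(X)-f(k)|\le\varepsilon s/2\qquad\text{whenever }\|k\|\le2\sigma s.$$

If unit vectors $v_1,v_2$ satisfy $\|v_1+v_2\|>2-\varepsilon'$, then $\|c_1v_1+c_2v_2\|\ge(1-\varepsilon')(c_1+c_2)$ for all $c_1,c_2\ge0$. To see this, apply a functional that norms $v_1+v_2$. So (6), applied to the direction of $a+w$, yields $v$ with $\|v\|=\sigma$ and

$$f(v)\ge\sigma\|f\|-\varepsilon/2,\qquad\|a+w+sv\|\ge\|a+w\|+(\sigma-\varepsilon)s.$$

If $f=0$ or $a+w=0$, the corresponding requirement holds automatically.

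Since $X(t+s,w+sv)=X+s(v-y)$ and $f(v-y)\ge-\varepsilon/2$, we get $(t,w)\preceq(t+s,w+sv)$. This contradicts maximality. Hence $t=1$, and $x=a+w$ has the required properties. $\square$

We can now show that a Lipschitz condition spreads from $\Lambda$ to the whole ball without loss.

**Theorem 3.** *Let $E$ have the Daugavet property and let $F:D\to E$ be $C^1$. Then*

$$\operatorname{Lip}(F',\Lambda)=\operatorname{Lip}(F',S(a,\rho)).$$

*Consequently $\operatorname{Lip}(F',\Omega)\ge\operatorname{Lip}(F',S(a,\rho))$ for every admissible set $\Omega$.*

**Proof.** We may assume that $C=\operatorname{Lip}(F',\Lambda)$ is finite. Fix $\sigma\in(0,\rho)$. Since $\sigma<\frac M2(\eta+\sigma)^2$, there is $\gamma\in(0,\eta/3)$ with

$$\sigma+2\gamma<\min\big\{\rho,\tfrac M2(\eta+\sigma-3\gamma)^2\big\}. \tag{13}$$

For $\|h\|,\|k\|\le\gamma$ and a unit functional $\ell$, put

$$\Theta(x)=\ell\big(F(x+h+k)-F(x+h)-F(x+k)+F(x)\big).$$

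This function is $C^1$ near $\bar S(a,\sigma)$. If $x\in\bar S(a,\sigma)$ and $\|x\|\ge\eta+\sigma-\gamma$, then (13) gives $\bar S(x,2\gamma)\subset\Lambda$. For such $x$,

$$\Theta(x)=\int_0^1\ell\big((F'(x+h+tk)-F'(x+tk))k\big)\,dt\le C\|h\|\,\|k\| .$$

By Lemma 4 with $\varepsilon\to0$, the same bound holds at every $x\in\bar S(a,\sigma)$. Replace $k$ by $tk$, divide by $t$, and let $t\downarrow0$. Taking the supremum over $k$ and $\ell$, we get

$$\|F'(x+h)-F'(x)\|\le C\|h\|\qquad\text{for }x\in\bar S(a,\sigma),\ \|h\|\le\gamma .$$

Subdividing segments shows that $F'$ is $C$-Lipschitz on $\bar S(a,\sigma)$. Now let $\sigma\uparrow\rho$. The last assertion follows from Lemma 3. $\square$

One might hope that convergence survives on a smaller domain even though some iterates leave it. The following construction shows that convergence itself can fail.

**Theorem 4.** *Let $\eta\ge1/2$ and $\Omega\subseteq D$. Let $\Theta:D\to\mathbb R$ be $C^1$ with bounded derivative, and suppose that $\sup_\Omega\Theta<\sup_{D_0}\Theta$. Assume either that $E$ has the Daugavet property, or that $u$ is a Daugavet point and $\Theta$ is a unit functional. Then the Newton sequence of some $G\in\mathcal G(\Omega)$ eventually alternates between two distinct points.*

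**Proof.** Fix $\sup_\Omega\Theta<\alpha_1<\alpha_2<\sup_{D_0}\Theta$. For every $\sigma'<R$ close to $R$, Lemma 4 or (6) gives points of $\bar S(a,\sigma')$ at which $\Theta>\alpha_2$ and whose norms approach $\eta+\sigma'$. Since $\sigma'<\frac M2(\eta+\sigma')^2$, these points eventually lie in $\Lambda$. So there are $x\in\Lambda$ with $\Theta(x)>\alpha_2$ and with $r=\|x\|$ arbitrarily close to $1$.

Write $x=a+\sigma v$ with $\|v\|=1$, and put $m=2\sigma/r^2<1$. Then

$$Q_x(y)=y-a-\frac m2g(y)^2v,\qquad r=\eta g(u)+\sigma g(v).$$

As $r\to1$, we have $g(u)\to1$, $g(v)\to1$ and $m\to2R$. We may therefore fix $x$ and a number $c$ such that $g(u)>0$, $g(v)>0$ and

$$0<c_0:=\frac1{g(v)}-mr<c<r .$$

The Newton iterates $y_n$ of $Q_x$ converge to $x$, and they lie on the line $a+\mathbb Rv$ for $n\ge1$. The numbers $\tau_n=g(y_n)$ are the Newton iterates of the concave quadratic

$$q(\tau)=\tau-g(a)-\frac m2g(v)\tau^2.$$

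Since $q(0)<0=q(r)$ and $q'(r)=g(v)c_0>0$, they increase strictly to $r$. Put

$$s=\tau_{n+1}-\tau_n,\qquad \zeta=\frac{q'(\tau_{n+1})s-q(\tau_{n+1})}{g(v)} .$$

Because $q(\tau_{n+1})=O(s^2)$, we have $\zeta/s\to c_0$ as $n\to\infty$. So for large $n$ there is $\phi\in C^1(\mathbb R)$ with $0\le\phi'\le c$, equal to $0$ on $(-\infty,\tau_n]$ and to $\zeta$ on $[\tau_{n+1},\infty)$. Fix a $C^1$ function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\alpha_1]$ and to $1$ on $[\alpha_2,\infty)$. Define

$$G(y)=Q_x(y)+\chi(\Theta(y))\,\phi(g(y))\,v .$$

The operators $G$ and $Q_x$ agree, together with their derivatives, on $\Omega$ and on the half-space $\{g\le\tau_n\}$. This half-space contains the segment $[0,a]$. If $\tau=g(y)\ge\tau_n$, then for large $n$

$$\|G'(y)-I\|\le\max\{m\tau,c\}+\zeta\sup|\chi'|\sup\|\Theta'\|\le\tau\le\|y\|,$$

since $m<1$, $\tau_n\to r>c$ and $\zeta\to0$. Hence $G\in\mathcal G(\Omega)$ with $H=K=L=M$.

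Take $n\ge1$ so large that also $\Theta(y_{n+1})>\alpha_2$. The iterates of $G$ satisfy $z_k=y_k$ for $k\le n+1$. At $y_{n+1}$ we have $G'=Q_x'$ and $G=Q_x+\zeta v$. Thus $z_{n+2}\in a+\mathbb Rv$ and

$$g(z_{n+2})=\tau_{n+1}-\frac{q(\tau_{n+1})+\zeta g(v)}{q'(\tau_{n+1})}=\tau_n .$$

As $g$ is injective on this line, $z_{n+2}=z_n\ne z_{n+1}$. $\square$

Combining these results gives the classification.

**Theorem 5.** *Let $0<\eta<1$.*

*(a) The ball $\bar D_0$ has no proper closed convex admissible subset if and only if $\eta\ge1/2$ and $u$ is a Daugavet point.*

*(b) The ball $D_0$ is optimal for every direction $u$ if and only if $\eta\ge1/2$ and $E$ has the Daugavet property.*

*(c) Let $\eta\ge1/2$, let $E$ have the Daugavet property, and let $\Omega\subseteq D$ be open. Suppose that $\operatorname{Lip}(F',\Omega)<\operatorname{Lip}(F',D_0)$ for one $C^3$ operator $F$ whose third derivative is bounded on $D$. Then Newton's method cycles for some $G\in\mathcal G(\Omega)$.*

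**Proof.** Theorem 1 gives necessity in (a) and (b). For sufficiency in (a), separate a point of $\bar D_0\setminus\Omega$ from $\Omega$ by a unit functional and apply Theorem 4. Sufficiency in (b) is Theorem 3, since $\rho=R$.

In (c) we have $\|F''\|\le\operatorname{Lip}(F',\Omega)$ on $\Omega$, whereas $\sup_{D_0}\|F''\|=\operatorname{Lip}(F',D_0)$. So Theorem 4 applies to $\Theta(x)=\ell(F''(x)(h,k))$ for suitable $\ell,h,k$ of norm one. $\square$

For spaces with the Daugavet property, the consequences for the earlier domains are as follows, in the original scaling.

- Ostrowski [9]: the ball $S(z_1,\eta)$ is $D_0$ for $L_0\eta=1/2$, and it is optimal.
- Yamamoto [10]: let $L_0\eta\le1/2$ and $t^*=(1-\sqrt{1-2L_0\eta})/L_0$. The ball $\bar S(z_1,t^*-\eta)$ is optimal for the subclass $L\le L_0$. Indeed, it is admissible because $t_n<\rho$ in Lemma 1, and the proof of Theorem 3 uses only operators of this subclass.
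- Argyros, Magreñán, Orcos and Sarría [5]: for $L_0\eta<1/2$, the radius of $D_0$ can be lowered by $\sqrt{(1-2L_0\eta)/3}/L_0$, but not by more than $\sqrt{1-2L_0\eta}/L_0$.

**Remark 1.** **(a)** Theorems 1 and 2 hold for the class defined by (4) alone, and so do all the lower bounds when $\eta\le1/2$. For $\eta>1/2$ our extremal operators use (5). With (4) alone, we can take instead the $M\in(0,1]$ for which $H=K=L=M$ gives equality in (4). Lemma 3 and Theorem 3 then hold with $\rho\ge t_2=(1-\delta)R\ge R/2$. We do not determine the exact radius in that case.

**(b)** The closed form of (4) printed in [5, Lemma 1] has the wrong sign before the square root in its case $b<0$, and so selects the larger root of a quadratic. As printed, it is satisfied by $G(x)=x-x^2/2-3/4$ with $z_0=0$, $H=K=L=1$ and $L_0=1.1$, although $G$ has no real zero. This is why we use (4), the inequality on which the proof in [5] relies.

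## 4. Numerical Examples

**Example 1.** Let $G(x)=x^3-p$, $z_0=1$, $D=(\frac12,\frac32)$ and $0.4\le p<1$. Then $\eta=(1-p)/3$, and the center-Lipschitz constant on $D$ is $5/2\le1/(2\eta)$. We may therefore take $L_0=1/(2\eta)$. Theorem 2(b) gives the domain

$$\Big[1-2\eta,\ 1-\frac{\sqrt7-1}{2}\eta\Big],\qquad\text{on which}\quad L=2-(\sqrt7-1)\eta\le L_0 .$$

Table 1 compares this with the constant $2(-2p^2+5p+6)/(3(3-p))$ of [5], for the values of $p$ used there.

**Table 1.** Restricted Lipschitz constants for $x^3-p$, rounded to four decimals.

| $p$ | Domain of Theorem 2(b) | $L$ on this domain | $L$ in [5] |
|---|---|---|---|
| 0.41 | [0.6067, 0.8382] | 1.6763 | 1.9855 |
| 0.43 | [0.6200, 0.8437] | 1.6873 | 2.0182 |
| 0.45 | [0.6333, 0.8491] | 1.6983 | 2.0510 |

**Example 2.** In $C[0,1]$ consider $G(x)=x-1-\mathcal K(x^3)$ with $z_0=1$, as in [5]. Here $\mathcal K$ is the Green operator of $-d^2/ds^2$ with zero boundary values. The operator $P=(I-3\mathcal K)^{-1}\mathcal K$ is positive and $z_1-z_0=P1$, so

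$$\eta=\|P\|=\tfrac13\big(\sec(\sqrt3/2)-1\big)=0.1811\ldots$$

On $D=S(z_0,\frac12)$ we have $T\le9\eta<1/(2\eta)$, so the conditions hold with $H=K=L=L_0=1/(2\eta)$. By positivity, the least Lipschitz constant of $G'(z_0)^{-1}G'$ on $D_0=S(z_1,\eta)$ is $6\|P(z_1+\eta)\|=1.4456\ldots$. By Theorem 3, no set admissible for these $z_0,z_1,L_0$ gives a smaller value.

## 5. Application: Discretized Integral Equations

Discretization replaces $C[0,1]$ by $\mathbb R^d$ with the maximum norm, which lacks the Daugavet property. We measure how much can then be removed from the ball.

Return to the normalization of Section 2, with $\eta=1/2$. Let $\Gamma$ be the supremum of $\max_{x\in\bar D_0}\operatorname{dist}(x,\Omega)$ over all closed convex admissible sets $\Omega\subseteq\bar D_0$. After permuting coordinates and changing signs, we may write $u_i=1-e_i$ with $0=e_1\le\dots\le e_d\le1$.

**Theorem 6.** *In this setting,*

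$$\frac\kappa8\le\Gamma\le\kappa,\qquad\text{where}\quad\kappa=\min_{1\le j\le d}\Big(\frac1j+\sqrt{e_j}\Big).$$

**Proof.** *Upper bound.* Since $a\in\Omega$, we have $\Gamma\le\frac12$. So it suffices to consider $j$ with $\sqrt{e_j}<\frac12$. Let $\sqrt{e_j}<q<\frac12$ and $\|y\|\le1$. For $i\le j$, let $y^{(i)}$ be $y$ with its $i$th coordinate replaced by $1$, and put $x^{(i)}=a+(\frac12-q)y^{(i)}$. Since $q^2>e_i$,

$$\tfrac12\|x^{(i)}\|^2\ge\tfrac12\big(1-q-\tfrac{e_i}2\big)^2>\tfrac12-q .$$

So $x^{(i)}\in\Lambda$, and $\Lambda\subseteq\Omega$ by Lemma 3. The average of the $x^{(i)}$ lies in $\Omega$ and is within $q+1/j$ of $a+y/2$. Letting $q\downarrow\sqrt{e_j}$ gives $\Gamma\le\kappa$.

*Lower bound.* Note that $\kappa\le1$, and put $j=\min\{d,\lfloor2/\kappa\rfloor\}$. For $i>j$ we have $1/i<\kappa/2$, hence $e_i>\kappa^2/4$. Define

$$f(x)=-\frac1j\sum_{i\le j}x_i,\qquad\Omega=\Big\{x\in\bar D_0:f(x-a)\le\frac12-\frac\kappa8\Big\}.$$

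If $\Omega$ is not admissible, Lemma 2 gives a point $x$ satisfying (10), with $f(x-a)=\frac12-\frac\kappa8$ and $\|x-a\|=\frac12-q$, where $0<q\le\kappa/8$.

The nonnegative numbers $x_i-a_i+\frac12$, $i\le j$, have sum $j\kappa/8\le\frac14$. Hence $|x_i|\le\frac12$ for $i\le j$. For $i>j$ we have $|x_i|\le1-q-e_i/2$. Thus $\|x\|\le1-q-\kappa^2/8$, and (10) gives

$$1-2q<\Big(1-q-\frac{\kappa^2}8\Big)^2+2q^2\le1-2q+3q^2-\frac{\kappa^2}8 .$$

This is impossible for $q\le\kappa/8$. So $\Omega$ is admissible and $\Gamma\ge\kappa/8$. $\square$

Now discretize Example 2 by the trapezoidal rule with an even number $n$ of subintervals. The first step $w=z_1-z_0$ solves

$$-n^2(w_{i+1}-2w_i+w_{i-1})=3w_i+1,\qquad w_0=w_n=0 .$$

With $\vartheta=2\arcsin(\sqrt3/(2n))$, this gives

$$1-\frac{w_i}{\|w\|}=\frac{1-\cos(\vartheta(i-n/2))}{1-\cos(\vartheta n/2)} .$$

Hence $\sqrt{e_j}$ is comparable to $\lfloor j/2\rfloor/n$, and $\kappa$ is comparable to $n^{-1/2}$. With $L_0=1/(2\eta)$, the greatest depth by which a convex admissible domain can cut into $S(z_1,\eta)$ is therefore of exact order $\eta\,n^{-1/2}$. A saving exists on every mesh, and it disappears at this rate as the mesh is refined.
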